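\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Snap}{\textnormal{\textsc{Snap}}}

\title{Arctic Auctions, Limit Prices,\\ and Strongly Polynomial Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Arctic Auction, a buyer's utility for a good is also the highest price she will pay for it. Vazirani traced the tractability of the auction to this coincidence. We study the auction without it. Buyers have budgets and linear utilities for divisible goods in fixed supply. Each bid carries a spending cap and an arbitrary limit price, at which it may be partly filled. Equilibrium prices can now form a non-convex set, an arbitrarily small change of budgets can redirect all the money, and computing an equilibrium is at least as hard as the problem ARRIVAL.

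Our main result is that an exact equilibrium can nevertheless be computed in \emph{strongly polynomial time}. For bids without spending caps, the result extends to a seller with separable, stepwise increasing marginal costs. The algorithm combines the recent polynomial-time computation of fixed points of $\ell_1$-nonexpansive maps with Frank--Tardos rounding, parametric search, and a rounding step for prices. The degree of its running time is large.
\end{abstract}

\section{Introduction}

Klemperer's \emph{Arctic Auction} \cite{Kle18} lets bidders with fixed budgets exchange their money for several divisible assets at once. It was designed for the Government of Iceland and has since been proposed for restructuring sovereign debt. Vazirani \cite{Vaz25} showed that a rational convex program describes its equilibria. He also solved it in polynomial time, by extending the algorithm of \cite{DPSV08} for the linear Fisher market. Strongly polynomial algorithms followed \cite{GTV26,BKL26}. This paper shows that strong polynomiality survives in a much wider auction, in which convexity is lost.

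\subsection{Utilities and Limit Prices}

A bid conveys two things: the rate at which the buyer trades one good against another, and the price above which she refuses a good. The Arctic Auction uses one number $u_{ij}$ for both. Buyer $i$ ranks goods by their bang per buck $u_{ij}/p_j$, and she refuses good $j$ when $p_j>u_{ij}$. A good therefore reaches its limit only when it is no better than any other good she still accepts. A creditor cannot submit the following instruction: buy the long bond as long as it costs at most 90, and otherwise buy the better value of two inferior bonds.

Section 1.2 of \cite{Vaz25} explains why upper bounds on prices are hard to incorporate into a Fisher market, and it identifies the equality of bound and utility as the reason the Arctic Auction escapes the difficulty. We ask what happens when the bounds, which we call \emph{limit prices}, are arbitrary.

The market changes in kind. Suppose the price of a good sits at the limit of buyer $i$. Additional demand for the good leaves its price unchanged and displaces the money of $i$. That money moves to her next choice, however much worse it is, where it may displace another buyer. The market thus contains the rejection chains of stable matching alongside the price adjustments of a Fisher market. Equilibrium prices need not form a convex set (Example \ref{ex.convex}), so in general they are not the optimal solutions of any convex program.

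\subsection{Our Results}

In our model, given in Section \ref{sec.prelim}, supplies are fixed and every bid has a utility, a limit price and a spending cap. A bid whose limit equals the price may be partly filled, as in the Arctic Auction.

\begin{theorem}\label{thm.main}
Every Arctic Auction with limit prices has an equilibrium, and an exact equilibrium can be computed by a deterministic strongly polynomial algorithm. In particular, rational data admit a rational equilibrium.
\end{theorem}

The model contains the linear Fisher market, the Fisher market with spending constraint utilities, and the Arctic Auction. Theorem \ref{thm.main} therefore extends the strong polynomiality of all three \cite{Orl10,Veg16,GTV26}, though not with their running times. A reduction of \cite{BKL26} adds costs.

\begin{theorem}\label{thm.cost}
If no bid has a spending cap, Theorem \ref{thm.main} also holds when the seller has separable, stepwise increasing marginal costs, with the steps listed in the input.
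\end{theorem}

Our last result measures how much limit prices add. ARRIVAL \cite{DGKMW17} asks for the outcome of a deterministic walk that may be exponentially long. A polynomial-time algorithm for it was found only in late 2026 \cite{FK26}.

\begin{theorem}\label{thm.arrival}
ARRIVAL reduces in polynomial time to computing equilibrium prices of an Arctic Auction with limit prices, even without spending caps.
\end{theorem}

\subsection{Overview of the Algorithm}

The algorithms of Orlin \cite{Orl10} and V\'egh \cite{Veg16} make progress by finding an edge that carries much money in an approximate equilibrium. Such an edge must carry money in an exact one. With limit prices this inference is false at every accuracy (Example \ref{ex.flip}). Our algorithm fixes no edges. It keeps only an estimate $\hat p$ of one equilibrium price vector $p^*$, and it has three parts.

\begin{enumerate}
\item We replace the revenue of each good, as a function of its price, by a staircase around $\hat p$. This separates amounts of money from prices. The amounts can then be compressed to short integers, and the auction becomes a fixed point problem for an $\ell_1$-nonexpansive map on budgets.
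\item The staircase is useful only if its range is comparable to the unknown error $\|\hat p-p^*\|_\infty$. All comparisons made in the first part are affine in this range, so parametric search finds it. The error drops by a polynomial factor.
\item We round the new prices to the solution of a well-conditioned linear system, read off from the allocation. There are exponentially many such systems. However, the distances from $p^*$ of the solutions we obtain have only polynomially many orders of magnitude. After polynomially many phases the error is therefore zero.
\end{enumerate}

\section{Related Works}

For the linear Fisher market, \cite{DPSV08} gave a combinatorial polynomial-time algorithm and \cite{Orl10} a strongly polynomial one. V\'egh \cite{Veg16} treated a class of convex-cost flow problems that includes spending constraint utilities \cite{Vaz10}. Following \cite{Vaz25}, Garg, Taherijam and Vazirani \cite{GTV26} solved the Arctic Auction in strongly polynomial time. Garg, Lock and Vazirani \cite{GLV26} handled stepwise costs in polynomial time, and Baldwin, Klemperer and Lock \cite{BKL26} in strongly polynomial time. Each of these markets is described by a convex program.

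Maximum prices that differ from values were studied for unit-demand bidders by Aggarwal, Muthukrishnan, P\'al and P\'al \cite{AMPP09}. Fujishige and Tamura \cite{FT07} unified stable matching and the assignment game through bounded side payments. The stable allocation problem, which has rejection chains but no prices, is solvable in strongly polynomial time \cite{BB02,DM10}.

Haslebacher \cite{Has25} reduced ARRIVAL to finding a fixed point of an $\ell_1$-contraction. Two recent preprints \cite{L1,Lp} give polynomial-time algorithms for the latter problem, and we use this result as a subroutine. In view of it, a weakly polynomial algorithm for our auction is to be expected. Our contribution is to remove all dependence on the sizes of the numbers.

We borrow several other tools: Shmyrev's view of a Fisher market as a flow of money with logarithmic costs \cite{Shm09}, the rounding of Frank and Tardos \cite{FT87}, Megiddo's parametric search \cite{Meg79}, and a lemma of Goemans that Radzik \cite{Rad92} used to analyze the discrete Newton method. Guessing an exact solution from an approximate one also appears in \cite{Orl10,Veg16}, where the guess rests on edges already fixed. Theorem \ref{thm.arrival} uses Zadeh's network \cite{Zad73}, in the form given by Disser and Skutella \cite{DS19}.

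\section{Preliminaries for Arctic Auctions with Limit Prices}\label{sec.prelim}

\begin{definition}\label{def.auction}
An \emph{Arctic Auction with limit prices} has a set $B$ of $n$ buyers, a set $G$ of $g$ divisible goods with one unit of each, and $N$ bids. Buyer $i$ has money $m_i>0$. A bid $e$ names a buyer $i(e)$ and a good $j(e)$. It has a \emph{utility} $u_e>0$, a \emph{limit price} $c_e>0$ and a \emph{spending cap} $b_e>0$. A buyer may place several bids on one good. Every buyer and every good occurs in some bid. A bid with $b_e=m_{i(e)}$ is said to have no cap.
\end{definition}

A \emph{spending} $f$ assigns an amount $f_e\in[0,b_e]$ to each bid, so that buyer $i$ spends at most $m_i$. The rest of her money is returned. We write $f(j)$ for the money spent on good $j$. For $S\subseteq G$ we write $f(S)=\sum_{j\in S}f(j)$ and $p(S)=\sum_{j\in S}p_j$.

\begin{definition}\label{def.demand}
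Given prices $p>0$ and a spending $f$, bid $e$ is \emph{pinned} if $p_{j(e)}=c_e$. It is \emph{open} if $p_{j(e)}<c_e$ and $f_e<b_e$. The pair $(p,f)$ is a \emph{demand} if:
\begin{itemize}
\item[(D1)] $f_e>0$ implies $p_{j(e)}\le c_e$.
\item[(D2)] A buyer with an open bid spends all her money.
\item[(D3)] If $e$ is open, $i(e')=i(e)$ and $f_{e'}>0$, then $u_{e'}/p_{j(e')}\ge u_e/p_{j(e)}$.
\end{itemize}
A demand is an \emph{equilibrium} if $f(j)=p_j$ for all $j$. Bid $e$ then receives $f_e/p_{j(e)}$ units.
\end{definition}

With $c_e=u_e$ and no caps, this is the Arctic Auction. If all limits exceed the total money, it is the Fisher market with spending constraint utilities, or the linear Fisher market if there are no caps.

An algorithm is \emph{strongly polynomial} if it uses a number of arithmetic operations and comparisons polynomial in the count of input numbers, and on rational input all its numbers have length polynomial in the input length.

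Suppose some inputs are affine functions of a parameter $\eta$. We call an algorithm \emph{affine} in these inputs if the following holds along every computation path. Each branching that depends on $\eta$ tests the sign of an affine function of $\eta$, each numerical output is an affine function of $\eta$, and the coefficients of these functions can be computed without knowing $\eta$.

We will use three known results. The first is a special case of the results of \cite{L1,Lp}. We need control of the length of the queries, so Appendix \ref{app} gives a proof.

\begin{theorem}[\cite{L1,Lp}]\label{thm.l1}
Let $F:[0,1]^d\to[0,1]^d$ be order-preserving, with $\|F(x)-F(y)\|_1\le\|x-y\|_1$ for all $x,y$, and let $0<\epsilon\le1/2$. Suppose an oracle returns $F$ exactly at rational points, with rational answers of length polynomial in $d$, $\log(1/\epsilon)$ and the length of the query. Then a rational $x$ with $\|F(x)-x\|_1\le\epsilon$ can be found deterministically. The number of bit operations and the number and length of the queries are polynomial in $d$ and $\log(1/\epsilon)$.
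\end{theorem}

\begin{lemma}[Frank and Tardos \cite{FT87}]\label{lem.FT}
Given $w\in\R^k$, a strongly polynomial algorithm that is affine in $w$ finds an integer vector $\bar w$, of length polynomial in $k$, such that $a\cdot w$ and $a\cdot\bar w$ have the same sign for all $a\in\{0,\pm1\}^k$.
\end{lemma}

\begin{proof}
We recall the construction to confirm that it is affine. Let $Q=2^{k^2}(4k)^k$ and $\lambda=\|w\|_\infty>0$. By bisection, find a short rational $\alpha\in[-1,1]^k$ with $\|\alpha-w/\lambda\|_\infty\le1/(4kQ)$ that is exact on the entries $0,\pm1$ of $w/\lambda$. Each step compares an entry of $w$ with a known multiple of $\lambda$.

The algorithm of \cite{LLL82} finds an integer $1\le q\le Q$ and an integer vector $v$ with $\|q\alpha-v\|_\infty\le1/(4k)$. Then $w'=w-(\lambda/q)v$ is linear in $w$ along this computation path, has smaller support, and satisfies $\|w'\|_1\le\lambda/(2q)$. So $a\cdot w$ has the sign of $a\cdot v$ if this integer is nonzero, and the sign of $a\cdot w'$ otherwise. Repeat on $w'$ until it vanishes, obtaining $v_1,\dots,v_r$ with $r\le k$. Since $|a\cdot v_s|\le kQ$, the vector $\bar w=\sum_s(kQ+1)^{r-s}v_s$ has the required signs.
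\end{proof}

\begin{lemma}[Goemans, see \cite{Rad92}]\label{lem.Goemans}
Let $w\in\R^k$ and $a_1,\dots,a_T\in\{0,\pm1\}^k$ satisfy $0<|a_{s+1}\cdot w|\le|a_s\cdot w|/2$ for all $s<T$. Then $T=O(k\log(k+1))$.
\end{lemma}

\begin{proof}
After changing signs, $w\ge0$ and $a_s\cdot w>0$. The polyhedron given by $x\ge0$, $(a_s-2a_{s+1})\cdot x\ge0$ and $a_T\cdot x\ge1$ contains a multiple of $w$. By Cramer's rule it has a vertex $x$ with entries at most $3^kk!$. Hence $2^{T-1}\le a_1\cdot x\le k3^kk!$.
\end{proof}

\section{Comparing Two Demands}

At given prices, goods $j$ and $k$ are \emph{linked} if some buyer has a bid on each, both prices are strictly below the limits of these bids, and the two bids have equal bang per buck. The connected components of this relation are the \emph{classes}. The prices are \emph{nondegenerate} if the goods of each class carry at most one pinned bid in total. A class is \emph{pinned} if it has a pinned bid, and \emph{free} otherwise.

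We enforce nondegeneracy by breaking ties. A \emph{tagged number} is a pair $(x,\tau)$ with \emph{value} $x>0$ and integer \emph{tag} $\tau$. Tagged numbers are ordered lexicographically and multiplied by $(x,\tau)(x',\tau')=(xx',\tau+\tau')$. They form an ordered group, in which we give positive reals the tag $0$.

In the \emph{tagged auction}, the $N$ limit prices receive the tags $1,\dots,N$ and prices are tagged numbers. Definition \ref{def.demand} then defines a \emph{tagged demand}. We write $P$ for tagged prices and $p$ for their values; in the ordinary auction $P=p$. In the tagged auction all prices are nondegenerate, because linked goods have equal tags and a pinned bid is identified by its tag.

\begin{lemma}\label{lem.compare}
Let $(P,f)$ and $(P',f')$ be demands, both ordinary or both tagged, and let at least one of $P,P'$ be nondegenerate. Then there is a set $U$ with
\[
\{j:p'_j>p_j\}\subseteq U\subseteq\{j:p'_j\ge p_j\}\qquad\text{and}\qquad f'(U)\le f(U).
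\]
Consequently, if $f'(j)=p'_j$ for all $j$, then $\|p-p'\|_1\le\sum_j|p_j-f(j)|$.
\end{lemma}

\begin{proof}
Take classes and pinned bids with respect to a nondegenerate one of $P,P'$. Put $j$ in $U$ if $P'_j>P_j$, or if $P'_j=P_j$ and the class of $j$ has a pinned bid $e$ with $f'_e<f_e$. The two inclusions hold.

Suppose some buyer spends more on $U$ under $f'$ than under $f$. She has a bid $e$ on a good $j\in U$ with $f'_e>f_e$, and $P_j\le P'_j\le c_e$ by (D1). If $P_j=c_e$, then $P'_j=P_j$ and $e$ is the unique pinned bid of its class, so $j\in U$ forces $f'_e<f_e$. Hence $P_j<c_e$, and $e$ is open in $(P,f)$.

By (D2) she spends all her money under $f$. So she has a bid $e'$ on a good $k\notin U$ with $f_{e'}>f'_{e'}$, and $P'_k\le P_k\le c_{e'}$. If $P'_k=c_{e'}$, then $e'$ is pinned and puts $k$ in $U$. Hence $e'$ is open in $(P',f')$. Applying (D3) to both demands,
\[
\frac{u_{e'}}{P_k}\ \ge\ \frac{u_e}{P_j}\ \ge\ \frac{u_e}{P'_j}\ \ge\ \frac{u_{e'}}{P'_k}\ \ge\ \frac{u_{e'}}{P_k}.
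\]
Equality holds throughout. Thus $P'_j=P_j$, $P'_k=P_k$, and $j$ and $k$ lie in one class. Then $j\in U$ gives $k\in U$, a contradiction. Summing over buyers, $f'(U)\le f(U)$.

If $f'(j)=p'_j$ for all $j$, then $\sum_j(p'_j-p_j)^+=f'(U)-p(U)\le\sum_j(f(j)-p_j)^+$. Exchanging the two demands gives $\sum_j(p_j-p'_j)^+\le\sum_j(p_j-f(j))^+$. Add the two bounds.
\end{proof}

\begin{lemma}\label{lem.closed}
Let $(P^s,f^s)$ be tagged demands with $p^s\to p$ and $f^s\to f$, where $f(j)=p_j$ for all $j$. Then $(p,f)$ is an equilibrium of the ordinary auction.
\end{lemma}

\begin{proof}
Suppose $p_j=0$, and take a bid $e$ on $j$. It is open for large $s$, so its buyer spends all her money under $f$. She has a bid $e'$ with $f_{e'}>0$, and so $p_{j(e')}>0$. But (D3) gives $u_{e'}p^s_j\ge u_ep^s_{j(e')}$ for large $s$, which fails in the limit. Hence $p>0$.

A bid that is open, or carries money, in $(p,f)$ does so in $(P^s,f^s)$ for large $s$. The conclusions of (D1)--(D3) pass to values and then to the limit.
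\end{proof}

The next two examples show what is lost relative to the Arctic Auction. Neither has caps.

\begin{example}\label{ex.convex}
There are three goods and two buyers with money $2$ each, and all utilities are $1$. Both buyers bid on good $1$ with limit $1$. The first also bids on good $2$ with limit $3$, and the second on good $3$ with limit $3/2$. Giving good $1$ to the second buyer yields equilibrium prices $(1,2,1)$. Giving it to the first yields $(1,1,3/2)$. In an equilibrium at the midpoint, both buyers would have open bids and would spend $4$ in total, while the prices sum to $15/4$. So the equilibrium prices do not form a convex set.
\end{example}

\begin{example}\label{ex.flip}
There are two buyers and two goods. Buyer $i$ bids on good $i$ with utility $2$ and limit $1$, and on the other good with utility $1$ and limit $3$. Let $0<\epsilon<1$. If both have money $1-\epsilon$, each spends all of it on her preferred good. If both have money $1+\epsilon$, each spends all of it on the other good. In both cases no bid is pinned, so the prices are unique by Lemma \ref{lem.compare}, and they determine the spending.
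\end{example}

\section{Staircase Auctions}

\begin{definition}
A \emph{staircase} assigns to each good $j$ a finite nonempty set of positive \emph{levels}. Let $\lfloor x\rfloor_j$ be the largest level of $j$ that is at most $x$, and $\lfloor x\rfloor_j^-$ the largest that is less than $x$. Each is $0$ if there is no such level. The \emph{width} of level $\pi$ is $q_{j\pi}=\pi-\lfloor\pi\rfloor_j^-$. A \emph{solution} is a tagged demand $(P,f)$ with
\begin{equation}\label{eq.stair}
\lfloor p_j\rfloor_j^-\ \le\ f(j)\ \le\ \lfloor p_j\rfloor_j\qquad\text{for all }j\in G.
\end{equation}
\end{definition}

The two bounds in \eqref{eq.stair} equal $\sum_{\pi<p_j}q_{j\pi}$ and $\sum_{\pi\le p_j}q_{j\pi}$. In this form, widths act only as amounts of money and levels act only as prices, so we can change the former and keep the latter.

\begin{theorem}\label{thm.stair}
Every staircase has a solution. One can be found by a strongly polynomial algorithm that is affine in the levels.
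\end{theorem}

The rest of this section proves the theorem. Here \emph{short} means of length polynomial in $N$ and the number of levels. Apply Lemma \ref{lem.FT} to the vector $(m,b,q)$ of all budgets, caps and widths. This gives short positive integers $(\bar m,\bar b,\bar q)$.

\subsection{The Network $\cN(y)$}

Let $Y=\sum_e(\bar b_e+1)$ and $y\in[0,Y]^B$. The network $\cN(y)$ has a node for each buyer and each good, a node $v_e$ for each bid, and a sink $t$. Buyer $i$ must send $\bar m_i+y_i$ units to $t$. The arcs are as follows.

\begin{center}
\begin{tabular}{lll}
Arc & Capacity & Cost\\ \hline
$(i(e),v_e)$ & $\bar b_e+1$ & $1/u_e$\\
$(v_e,j(e))$ & $\bar b_e$ & $1$\\
$(v_e,t)$ & $\infty$ & $c_e$\\
$(j,t)$, one for each level $\pi$ of $j$ & $\bar q_{j\pi}$ & $\pi$\\
$(i,t)$ & $\infty$ & $\Lambda_i$
\end{tabular}
\end{center}

Each $\Lambda_i$ has value $2\max_e c_e/u_e$. The limits keep their tags, and the other arcs into $t$ receive new tags, so that all arcs into $t$ have distinct tags.

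Costs multiply along paths, and a reversed arc has the inverse cost. A flow is \emph{optimal} if its residual network has no cycle of cost less than $1$. An optimal flow exists: minimize the flow-weighted sum of the logarithms of the values, and subject to this the flow-weighted sum of the tags.

Flow on $(v_e,t)$ represents money that is offered at the limit price and rejected. Let $F_i(y)$ be the total such flow over the bids of buyer $i$, in an optimal flow. Then $F_i(y)\in[0,Y]$. At a fixed point of $F$, the extra budget $y_i$ exactly replaces the rejected money.

\begin{lemma}\label{lem.F}
The map $F$ is well defined, order-preserving and $\ell_1$-nonexpansive.
\end{lemma}

\begin{proof}
Let $x,x'$ be optimal for $y,y'$. Decompose $x'-x$ conformally into simple cycles and simple paths, each path leading from a node whose supply has risen to one whose supply has fallen. Each cycle is residual for $x$ and its reverse is residual for $x'$, so its cost is $1$. A cycle through $t$ uses two different arcs into $t$ in opposite directions, so its cost has nonzero tag. Hence no cycle passes through $t$.

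A path uses no more arcs at $t$ than it has endpoints other than $t$. So the total change on arcs into $t$ is at most $\|y-y'\|_1$. This proves that $F$ is well defined and nonexpansive. If $y\le y'$, every path ends at $t$, and no arc into $t$ loses flow.
\end{proof}

\begin{lemma}\label{lem.oracle}
For short rational $y$, an optimal flow in $\cN(y)$ with short entries, and the costs of cheapest residual paths to $t$, can be computed by a strongly polynomial algorithm that is affine in the levels.
\end{lemma}

\begin{proof}
Clear denominators and use capacity scaling \cite{EK72}, one bit at a time. Start with zero supplies, zero finite capacities and zero flow. For each bit position, double all three, which preserves optimality, and then add the new bits one by one. When a supply grows by one, send a unit along a cheapest residual path to $t$. When the capacity of a saturated arc $(v,w)$ grows by one, find a cheapest path from $w$ to $v$ in the old residual network, and send a unit around the resulting cycle if its cost is less than $1$. These standard steps preserve optimality, and there are polynomially many of them.

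Levels occur only on arcs at $t$, and a simple path meets $t$ at most once. So a cheapest path is found by three runs of Bellman--Ford: for paths avoiding $t$, paths ending at $t$, and paths starting at $t$. The values of the labels in these runs have the forms $\gamma$, $\gamma\pi$ and $\gamma/\pi$, respectively. Here $\gamma$ is a product of polynomially many utilities and their inverses, and $\pi$ is the value of the cost of one arc into $t$.

Each run compares labels of one form. The remaining comparisons are between some $\gamma$ and some $\gamma'\pi/\pi'$. After clearing positive denominators, all these comparisons are affine in the levels.
\end{proof}

\subsection{Proof of Theorem \ref{thm.stair}}

Rescale $[0,Y]^B$ to the unit cube and apply Theorem \ref{thm.l1} with $\epsilon=1/(2Y)$, using Lemma \ref{lem.oracle} as the oracle. Outside the oracle this computation handles only short rationals, which are fixed by the outcomes of earlier comparisons. We obtain a short $y$ with $\|F(y)-y\|_1\le1/2$.

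Take an optimal flow in $\cN(y)$, and let $\bar f_e$ be its flow on $(v_e,j(e))$. Let $d(v)$ be the cost of a cheapest residual path from $v$ to $t$. Such a path exists: buyers and bid nodes have infinite arcs to $t$, and a good whose arcs to $t$ are all saturated receives flow from some bid node. For every residual arc $(v,w)$, $d(v)$ is at most its cost times $d(w)$. Define
\[
P_j=d(j),\qquad \beta_i=d(i),\qquad h_e=\min\{c_e,\ u_e\beta_{i(e)}\}.
\]

If $\bar f_e>0$, then $P_{j(e)}\le d(v_e)\le h_e$. If $\bar f_e<\bar b_e$, then $d(v_e)\le P_{j(e)}$. Moreover $h_e\le d(v_e)$ always holds. Indeed, either $(i(e),v_e)$ is unsaturated and $u_e\beta_{i(e)}\le d(v_e)$, or it carries $\bar b_e+1$, so that $(v_e,t)$ carries flow and $c_e\le d(v_e)$.

With $P$ and $\beta$ fixed, consider the following conditions on $f$.
\begin{enumerate}
\item[(a)] $0\le f_e\le b_e$, with $f_e=0$ if $P_{j(e)}>h_e$, and $f_e=b_e$ if $P_{j(e)}<h_e$.
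\item[(b)] Buyer $i$ spends at most $m_i$, and exactly $m_i$ if $\beta_i<\Lambda_i$.
\item[(c)] $\sum_{\pi<p_j}q_{j\pi}\le f(j)\le\sum_{\pi\le p_j}q_{j\pi}$.
\end{enumerate}
The vector $\bar f$ satisfies them with the data $(m',\bar b,\bar q)$ in place of $(m,b,q)$, where $m'=\bar m+y-F(y)$. We have just shown (a). Conditions (b) and (c) follow from flow conservation, since an arc $(v,t)$ is empty if its cost exceeds $d(v)$ and saturated if its cost is less than $d(v)$.

Conditions (a)--(c) define a circulation problem with lower and upper bounds, in which each datum occurs in the bounds of just one arc. By Hoffman's theorem \cite[Theorem 11.2]{Sch03}, it is feasible exactly when, for every node set, the lower bounds of the entering arcs sum to at most the upper bounds of the leaving arcs. These are inequalities $a\cdot(m,b,q)\ge0$ with $a$ a $\{0,\pm1\}$-vector, and the vectors $a$ do not depend on the amounts $(m,b,q)$.

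The inequalities hold for $(m',\bar b,\bar q)$. Since $\|m'-\bar m\|_1\le1/2$, they hold for the integer vector $(\bar m,\bar b,\bar q)$. By Lemma \ref{lem.FT} they hold for $(m,b,q)$. So one max-flow computation finds an $f$ satisfying (a)--(c) for the true data. The algorithm of \cite{EK72} does this with additions, subtractions and comparisons only, so it is affine.

Finally, $(P,f)$ is a solution. Condition (c) is \eqref{eq.stair}, and (a) gives (D1). Let $e$ be an open bid of buyer $i$. By (a), $h_e\le P_{j(e)}<c_e$, so $u_e\beta_i\le P_{j(e)}<c_e$. Then $\beta_i<\Lambda_i$, which gives (D2). If $e'$ is a bid of $i$ with $f_{e'}>0$, then $u_{e'}/P_{j(e')}\ge1/\beta_i\ge u_e/P_{j(e)}$, which is (D3). \qed

\section{A Strongly Polynomial Algorithm}

\subsection{The Target Equilibrium}

For $\epsilon>0$, give each good the levels $\epsilon,2\epsilon,\dots$, up to the first that exceeds all limits. In a solution no price exceeds the top level, since (D1) and \eqref{eq.stair} would conflict. Hence $p_j-\epsilon\le f(j)\le p_j$. Let $\epsilon\to0$ and take a convergent subsequence $(P^s,f^s)$ of solutions. By Lemma \ref{lem.closed} the limit is an equilibrium, which proves existence. We fix its prices $p^*$ for the analysis.

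\begin{lemma}\label{lem.target}
Let $(P,f)$ be a solution of any staircase. Then $p\ge p^*$, and there is a set $U\supseteq\{j:p_j>p^*_j\}$ with $f(U)\le p^*(U)$. If $f(j)\ge p_j-\epsilon$ for all $j$, then $\|p-p^*\|_1\le g\epsilon$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem.compare} to $(P,f)$ and $(P^s,f^s)$ in both orders. Pass to a subsequence on which the two sets are constant, and take limits. This gives $U$, and also a set $W$ with $\{j:p_j<p^*_j\}\subseteq W\subseteq\{j:p_j\le p^*_j\}$ and $p^*(W)\le f(W)$. By \eqref{eq.stair}, $f(W)\le p(W)$, so $p\ge p^*$. Finally, $\|p-p^*\|_1=p(U)-p^*(U)\le p(U)-f(U)\le g\epsilon$.
\end{proof}

\subsection{Finding the Scale of the Error}

Let $K=2^{10}g^4$. Let $\hat p\in\R^G$ be any estimate, and write $D=\|\hat p-p^*\|_\infty$ for its unknown error. For $\eta>0$, the procedure $\Test(\hat p,\eta)$ takes as the levels of good $j$ the positive numbers among
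\[
\hat p_j+k\eta/K,\qquad k=-K,\dots,K.
\]
It fails if some good has no level. Otherwise it computes a solution $(P,f)$ by Theorem \ref{thm.stair}. It \emph{succeeds} if $\|p-\hat p\|_\infty<\eta$, and fails if not. The procedure is affine in $\eta$.

\begin{lemma}\label{lem.test}
If $\Test(\hat p,\eta)$ succeeds, then $p_j-\eta/K\le f(j)\le p_j$ for all $j$, and $D<2\eta$. If $\eta\ge2D$, it succeeds.
\end{lemma}

\begin{proof}
Suppose $p_j>\hat p_j-\eta$, and consider the largest of the numbers $\hat p_j+k\eta/K$ below $p_j$. It is a level or it is nonpositive, so $f(j)$ is at least this number. Therefore
\begin{equation}\label{eq.lower}
f(j)\ \ge\ \min\{p_j,\hat p_j+\eta\}-\eta/K .
\end{equation}
On success this gives the bounds on $f(j)$, and Lemma \ref{lem.target} gives $D<\eta+g\eta/K\le2\eta$.

Now let $\eta\ge2D$. Every good has a level, since $\hat p_j+\eta>p_j^*>0$. By Lemma \ref{lem.target}, $p_j\ge p^*_j>\hat p_j-\eta$, so \eqref{eq.lower} holds for all $j$. Summing it over the set $U$ of that lemma,
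\[
\sum_{j\in U}\bigl(\min\{p_j,\hat p_j+\eta\}-p^*_j\bigr)\ \le\ g\eta/K\ <\ \eta/2 .
\]
Each term is nonnegative, and $\hat p_j+\eta-p^*_j\ge\eta/2$. Hence $p_j<\hat p_j+\eta$ on $U$. Outside $U$ we have $p_j=p^*_j$.
\end{proof}

Let $\Test(\hat p,0^+)$ be the run in which every sign test is decided as for all sufficiently small $\eta>0$. By Lemma \ref{lem.test} it succeeds exactly when $D=0$. In that case its spending is an affine function of $\eta$, and by Lemma \ref{lem.closed} the value at $\eta=0$ forms an equilibrium with $\hat p$.

Call $\eta$ \emph{good} if $\Test(\hat p,\eta)$ succeeds and $\Test(\hat p,\eta/4)$ fails.

\begin{lemma}\label{lem.search}
If $D>0$, a good $\eta$ can be found in strongly polynomial time. Every good $\eta$ satisfies $\eta<8D$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.test}, failure at $\eta/4$ implies $\eta<8D$, and the unknown number $\eta^*=2D$ is good. Following Megiddo \cite{Meg79}, we simulate $\Test(\hat p,\eta)$ and $\Test(\hat p,\eta/4)$ at $\eta=\eta^*$, keeping $\eta$ symbolic. We maintain an open interval $I\ni\eta^*$, initially $(0,\infty)$.

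A tested affine function has constant sign on $I$ unless it has a unique root $r$ and $r\in I$. In that case we run both tests numerically at $\eta=r$.
\begin{itemize}
\item If $\Test(\hat p,r)$ fails, then $r<\eta^*$.
\item If $\Test(\hat p,r/4)$ succeeds, then $D<r/2$, so $r>\eta^*$.
\item Otherwise $r$ is good, and we return it.
\end{itemize}
In the first two cases we cut $I$ at $r$, which decides the sign. If the simulation finishes, every point of $I$ follows the same computation path as $\eta^*$ and is therefore good. We return the midpoint of $I$, or its left endpoint plus one if $I$ is unbounded.

There are at most two numerical runs per simulated comparison. Each root is a ratio of two coefficients of the symbolic run, so it has polynomial length.
\end{proof}

\subsection{Rounding the Prices}

Lemma \ref{lem.search} alone gives geometric convergence. To reach $p^*$ exactly we use the following property of tagged demands.

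\begin{lemma}\label{lem.regions}
Given a tagged demand $(P,f)$, one can compute in strongly polynomial time a set $S_C\supseteq C$ of goods for each free class $C$, such that:
\begin{enumerate}
\item $S_C\setminus C$ is a union of pinned classes.
\item $f(S_C)$ is a $\{0,\pm1\}$-combination of the budgets and caps.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a bid \emph{interior} if $0<f_e<b_e$. An interior bid is pinned or open. By (D3), the open interior bids of one buyer have equal bang per buck, so their goods lie in one class.

Form a directed graph whose nodes are the buyers and the classes. A buyer with an open interior bid points to the class of its good. A pinned class points to the buyer of its pinned bid. All out-degrees are at most one, so a weakly connected component contains at most one node of out-degree zero. The buyer and the class of any interior bid lie in the same component.

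A free class $C$ has out-degree zero. Let $S_C$ be the set of goods in its component. All other classes there are pinned, and all buyers there have an open bid and spend all their money. Thus $f(S_C)$ is the total money of these buyers, minus what they spend outside $S_C$, plus what other buyers spend in $S_C$. The bids in the last two terms are not interior, so each carries $0$ or its cap.
\end{proof}

Let $(P,f)$ be a solution of a staircase with $f(j)\ge p_j-\epsilon$ for all $j$. Let $Z=\{j:p_j\le2g\epsilon\}$. The procedure $\Snap(P,f,\epsilon)$ returns the vector
\[
\hat p_j=\begin{cases}
0&\text{if }j\in Z,\\
p_j&\text{if $j\notin Z$ lies in a pinned class},\\
\theta_C\,p_j&\text{if $j\notin Z$ lies in the free class }C.
\end{cases}
\]
For each free class $C\not\subseteq Z$, the factor $\theta_C$ is chosen so that $\hat p(S_C)=f(S_C)$. By Lemma \ref{lem.regions}, $\theta_C$ is the only unknown in this equation. The factor need not be positive, which does no harm because $\Test$ accepts any real estimate.

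\begin{tcolorbox}[colback=white]
\begin{alg}\label{alg.main}
\textbf{Algorithm for the Arctic Auction with Limit Prices}

\medskip
\textbf{Initialization:} $\hat p\leftarrow0$.

\medskip
\textbf{New phase}
\begin{enumerate}
\item Run $\Test(\hat p,0^+)$. If it succeeds, output $\hat p$ and the spending at $\eta=0$, and \textbf{halt}.
\item Find a good $\eta$ by Lemma \ref{lem.search}. Let $(P,f)$ be the solution computed by $\Test(\hat p,\eta)$.
\item $\hat p\leftarrow\Snap(P,f,\eta/K)$. Start a new phase.
\end{enumerate}
\end{alg}
\end{tcolorbox}

\section{Proof of Running Time}

We have seen that the output of Algorithm \ref{alg.main} is an equilibrium. It remains to bound the number of phases and the sizes of the numbers.

\begin{definition}
A \emph{critical number of type $0$} is a number $|a\cdot(m,b,p^*)|$. For a good $j$, a \emph{critical number of type $j$} is a number $p^*_j\,|a\cdot(\ln u,\ln c,\ln p^*)|$. In both cases $a$ is a $\{0,\pm1\}$-vector, of dimension at most $3N$.
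\end{definition}

These numbers depend only on the auction and on $p^*$. The algorithm never computes them.

\begin{lemma}\label{lem.snap}
Let $\hat p=\Snap(P,f,\epsilon)$ and $D=\|\hat p-p^*\|_\infty$. Then:
\begin{enumerate}
\item $D\le4g^2\epsilon$.
\item There is a critical number $\nu$ with $\nu/(4g)\le D\le4g\nu$.
\item For rational data, the length of $\hat p$ is bounded by a fixed polynomial in the input length.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem.target}, $0\le p_j-p^*_j\le g\epsilon$ for all $j$. In particular,
\begin{equation}\label{eq.half}
p_j/2\le p^*_j\le p_j\qquad\text{for }j\notin Z.
\end{equation}
If $j$ and $k$ lie in one class, then $p_j/p_k$ is a product of utilities with exponents in $\{0,\pm1\}$. To see this, follow a chain of links that repeats no good. A bid occurs in it at most twice, and then with opposite exponents. In a pinned class, therefore, each $p_j$ is a limit price times such a product.

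For a free class $C\not\subseteq Z$, let $k=k(C)$ be a most expensive good of $C$. For $j\in C\setminus Z$ put $\gamma_j=p_j/p_k\le1$, so that $\hat p_j=\gamma_j\hat p_k$.

\textbf{Statement 1:}
For $j\in Z$ the error is $p^*_j\le2g\epsilon$. For the other goods of pinned classes it is at most $g\epsilon$. For a free class $C\not\subseteq Z$,
\[
|\theta_C-1|\;p(C\setminus Z)=|f(S_C)-p(S_C\setminus Z)|\le g\epsilon+2g^2\epsilon .
\]
So $|\hat p_j-p_j|\le3g^2\epsilon$ on $C\setminus Z$, and the statement follows.

\textbf{Statement 2:}
Let $\Delta=\hat p-p^*$. Evaluating at $p^*$ the linear equations satisfied by $\hat p$ gives four kinds of \emph{defects}:
\begin{align*}
|\Delta_j|&=p^*_j &&\text{for } j\in Z,\\
|\Delta(S_C)|&=|f(S_C)-p^*(S_C)| &&\text{for each free class } C\not\subseteq Z,\\
|\Delta_j|&=|p_j-p^*_j| &&\text{for $j\notin Z$ in a pinned class},\\
|\Delta_j-\gamma_j\Delta_k|&=|\gamma_jp^*_k-p^*_j| &&\text{for $j\notin Z$ in a free class $C$, with } k=k(C).
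\end{align*}
Let $V$ be the largest defect. The left-hand sides show that $V\le2gD$. Conversely, for a free class $C\not\subseteq Z$,
\[
\Delta_k\sum_{j\in C\setminus Z}\gamma_j
=\Delta(S_C)-\sum_{j\in C\setminus Z}(\Delta_j-\gamma_j\Delta_k)-\sum_{j\in S_C\setminus(C\setminus Z)}\Delta_j .
\]
The sum on the left is at least $\gamma_k=1$. On the right the term for $j=k$ vanishes, and at most $g$ terms remain, each at most $V$ in absolute value. So $|\Delta_k|\le gV$, and $|\Delta_j|\le(g+1)V$ on $C\setminus Z$. Hence $D\le2gV$.

Defects of the first two kinds are critical numbers of type $0$, by Lemma \ref{lem.regions}. A defect of the last two kinds equals $p^*_j|\rho-1|$, where $\rho=p_j/p^*_j$ or $\rho=\gamma_jp^*_k/p^*_j$. By the description of price ratios above, $p^*_j|\ln\rho|$ is a critical number of type $j$. By \eqref{eq.half}, $\rho\in[1/2,2]$, so $|\rho-1|$ and $|\ln\rho|$ agree within a factor of $2$. Thus $\nu/2\le V\le2\nu$ for some critical number $\nu$, and the statement follows.

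\textbf{Statement 3:}
This is clear for goods in $Z$ or in pinned classes. For $j\in C\setminus Z$ with $C$ free,
\[
\hat p_j=\gamma_j\,\frac{f(S_C)-\hat p(S_C\setminus C)}{\sum_{l\in C\setminus Z}\gamma_l}.
\]
Every quantity on the right is a signed sum of $O(N)$ products of $O(N)$ input numbers and their inverses.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $D_s$ be the error after phase $s$. By Lemmas \ref{lem.test}, \ref{lem.search} and \ref{lem.snap},
\[
D_{s+1}\ \le\ 4g^2\cdot\frac{8D_s}{K}\ =\ \frac{D_s}{32g^2}.
\]
For $s\ge1$ with $D_s>0$, let $\nu_s>0$ be the critical number given by Lemma \ref{lem.snap}. Then
\[
\nu_{s+1}\ \le\ 4gD_{s+1}\ \le\ \frac{D_s}{8g}\ \le\ \frac{\nu_s}{2}.
\]
By Lemma \ref{lem.Goemans}, each of the $g+1$ types occurs $O(N\log(N+1))$ times in this sequence. So the error is zero after $O(gN\log(N+1))$ phases, and the next phase halts in Step 1.

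Each staircase has $O(g^5)$ levels. By Theorem \ref{thm.stair} and Lemma \ref{lem.search}, a phase takes a number of operations polynomial in $N$, on numbers of length polynomial in the lengths of the input and of $\hat p$. By Lemma \ref{lem.snap}, the length of $\hat p$ obeys one polynomial bound in all phases.
\end{proof}

\section{Limit Prices with Stepwise Increasing Marginal Costs}

\begin{definition}
In an auction with \emph{stepwise increasing marginal costs}, the supply of good $j$ consists of finitely many steps. Step $k$ has $l_{jk}>0$ units at marginal cost $d_{jk}$, where $0\le d_{j1}<d_{j2}<\cdots$. An \emph{equilibrium} is a demand $(p,f)$ in which the seller maximizes profit at prices $p$, that is,
\[
\sum_{k:\,d_{jk}<p_j}l_{jk}\ \le\ f(j)/p_j\ \le\sum_{k:\,d_{jk}\le p_j}l_{jk}\qquad\text{for all }j.
\]
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm.cost}]
We check that the cost-removal reduction of \cite{BKL26} tolerates limit prices. Make each step a separate good $(j,k)$ with supply $l_{jk}$, and copy every bid on $j$ to all its steps. If $d_{jk}>0$, add a buyer with money $d_{jk}l_{jk}$ and one uncapped bid, on $(j,k)$, with utility and limit $d_{jk}$. After rescaling units, Theorem \ref{thm.main} gives an equilibrium. Let $p_{jk}$ be its prices per original unit.

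We have $p_{jk}\ge d_{jk}$, since otherwise the added buyer would spend more than the step is worth. If $p_{jk}>d_{jk}$, the original buyers take the whole step. Put $p_j=\min_kp_{jk}$. No original bid buys a step priced above $p_j$: having no cap, its copy on a cheapest step would be open, contradicting (D3).

Now add up the copies of each bid. If a merged bid is open, so is its copy on a cheapest step. Hence (D1)--(D3) hold at $p$. A step with $d_{jk}<p_j$ has $p_{jk}>d_{jk}$ and is sold entirely to the original buyers. A step with $d_{jk}>p_j$ has $p_{jk}>p_j$, and they buy none of it.
\end{proof}

\section{A Reduction from ARRIVAL}

An instance of ARRIVAL is a directed graph on $k$ vertices, with an origin $o$ and two destinations different from $o$. Each non-destination $v$ has successors $v^0,v^1$. We assume, as we may, that each such $v$ can reach a destination and can be reached from $o$. A token starts at $o$ and leaves each $v$ alternately for $v^0$ and $v^1$, beginning with $v^0$. It eventually stops at a destination \cite{DGKMW17}, and the task is to determine which.

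Let $x_v$ be the number of visits to $v$. A destination has at most one visit, and $x_v+1\le2(x_w+1)$ for each successor $w$ of $v$. Hence $x_v<L:=2^k$.

We first build a switch from a minimum-cost flow network, with additive costs. Following \cite{Zad73,DS19}, let $H_0$ be an arc $(s_0,t_0)$ of capacity $1$ and cost $0$. The network $H_r$ adds to $H_{r-1}$ four arcs of capacity $2^{r-1}$. The arcs $(s_r,s_{r-1})$ and $(t_{r-1},t_r)$ have cost $0$, and the arcs $(s_r,t_{r-1})$ and $(s_{r-1},t_r)$ have cost $2^{r+1}-2$.

\begin{lemma}\label{lem.zadeh}
The minimum cost of sending $x$ units from $s_r$ to $t_r$ in $H_r$ has slope $4l$ on $[l,l+1]$, for $l=0,\dots,2^r-1$.
\end{lemma}

\begin{proof}
We use induction, the case $r=0$ being clear. Let $R=2^{r-1}$. If $y$ units cross $H_{r-1}$, the other $x-y$ use the two expensive arcs, at cost $4R-2$ each. The capacities allow exactly the values $0\le y\le\min\{x,2R-x\}$. The slopes for $H_{r-1}$ are at most $4R-4$, so the largest $y$ is best. This proves the claim for $l<R$. For $l=R+l'$, the slope is $2(4R-2)-4(R-l'-1)=4l$.
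\end{proof}

The \emph{gadget} of a non-destination $v$ consists of two copies of $H_k$ with a common source $\sigma_v$ and with end nodes $\tau_v^0,\tau_v^1$. Their arcs are called \emph{internal}. For $\ell\in\{0,1\}$, an uncapacitated \emph{exit} arc of cost $\ell$ leads from $\tau_v^\ell$ to the sink of the gadget. The marginal costs through the two copies are $0,4,8,\dots$ and $1,5,9,\dots$. So every cheapest flow of value $x_v$ sends $\lceil x_v/2\rceil$ through exit $0$ and $\lfloor x_v/2\rfloor$ through exit $1$, as the token does.

\begin{proof}[Proof of Theorem \ref{thm.arrival}]
Let $\kappa_a$ and $\gamma_a$ be the capacity and cost of arc $a$. Let $\Gamma$ be the total cost of the arcs of one gadget, let $\kappa$ be the total capacity of all internal arcs, and let $\delta=1/(8\kappa\Gamma^2)$. Over the arcs of one gadget,
\begin{equation}\label{eq.log}
\sum_a\Bigl|\frac{\ln(1+\delta\gamma_a)}{\delta}-\gamma_a\Bigr|\ \le\ \frac{\delta\Gamma^2}{2}\ <\ 1.
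\end{equation}

\textbf{The auction:}
Every gadget node other than a sink is a buyer, and each destination $z$ has a buyer $\sigma_z$. No bid has a cap, and limits are $4L$ unless stated otherwise. The money of a buyer is the sum of the amounts given to her below.
\begin{itemize}
\item An internal arc $a=(w,w')$ is a good. Buyer $w$ bids on it with utility $\kappa_a/(1+\delta\gamma_a)$. Buyer $w'$ bids with utility $\kappa_a$ and is given money $\kappa_a$.
\item Exit $\ell$ of gadget $v$ is a good. Buyer $\tau_v^\ell$ bids on it with utility $L/(1+\delta\ell)$. Buyer $\sigma_{v^\ell}$ bids with utility $4L$ and \emph{limit $L$}, and is given money $L$.
\item Each destination $z$ is a good. Only $\sigma_z$ bids on it, with utility $1$, and she is given money $1$.
\item Buyer $\sigma_o$ is given one more unit of money.
\end{itemize}
This auction has polynomial size.

\textbf{An approximate equilibrium:}
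In gadget $v$, take a cheapest flow $\xi$ of value $x_v$ for the costs $\ln(1+\delta\gamma_a)$. By \eqref{eq.log} it has no negative residual cycle for the integer costs either, so it splits as the token does.

Let $\phi(w)\in[-\delta\Gamma,0]$ be the least cost of a residual path starting at $w$, allowing the empty path. Put $\beta_w=\exp(\phi(w)-\phi(\text{sink}))$, so that $|\ln\beta_w|\le\delta\Gamma$. For an arc $a=(w,w')$ we have $\beta_w\ge(1+\delta\gamma_a)\beta_{w'}$ if $\xi_a>0$, and $\beta_w\le(1+\delta\gamma_a)\beta_{w'}$ if $\xi_a<\kappa_a$.

Give an internal arc $a=(w,w')$ the price $\kappa_a\max\{\beta_w/(1+\delta\gamma_a),\ \beta_{w'}\}$. On it, let $w$ spend $\xi_a$ and $w'$ spend $\kappa_a-\xi_a$. Give an exit $a$ the price $L$. On it, let $\tau_v^\ell$ spend $\xi_a$ and $\sigma_{v^\ell}$ spend $L-\xi_a$. Give destination $z$ the price $1+x_z$, all paid by $\sigma_z$. Call the result $(p,f)$.

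By conservation of the flows and of the token's moves, every buyer spends exactly her money. The bids with limit $L$ are pinned and have bang per buck $4$. Every other bid is strictly within its limit. For a gadget buyer $w$, such a bid has bang per buck at most $1/\beta_w<4$, with equality if it carries money. A destination buyer has one such bid, with bang per buck at most $1$. So $(p,f)$ is a demand. Only internal arcs can fail to clear, and
\[
\sum_j|p_j-f(j)|\ \le\ \kappa(e^{\delta\Gamma}-1)\ \le\ 1/4 .
\]

\textbf{Nondegeneracy:}
Links do not use pinned bids, so they join only goods of one gadget. Suppose a chain of links, repeating no good, joined the two exits of a gadget. Both have price $L$. Multiplying the price ratios along the chain would express $\ln(1+\delta)$ as a $\{0,\pm1\}$-combination of the numbers $\ln(1+\delta\gamma_a)$ for internal arcs $a$. All these $\gamma_a$ are even, so this contradicts \eqref{eq.log}. Hence $p$ is nondegenerate.

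By Lemma \ref{lem.compare}, every equilibrium price vector is within $1/4$ of $p$. The token therefore stops at $z$ if and only if the equilibrium price of good $z$ exceeds $3/2$.
\end{proof}

\section{Discussion}

The equality of limit prices and utilities gives the Arctic Auction its convex program. Theorem \ref{thm.main} shows that rational equilibria and strong polynomiality do not depend on it. Our algorithm is not practical, and we have not tried to lower its degree. A combinatorial algorithm in the style of \cite{DPSV08} would be valuable; by Theorem \ref{thm.arrival} it would also solve ARRIVAL. We have not treated seller costs together with spending caps, nor exchange markets with limit prices, in which budgets depend on prices.

\appendix

\section{Proof of Theorem \ref{thm.l1}}\label{app}

The theorem is due to \cite{L1,Lp}, and we claim no novelty for this appendix. The outer loop is a reweighting argument in the style of Clarkson \cite{Cla95}. The notation is local to this appendix.

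Let $\gamma$ be the largest power of two that is at most $\epsilon/(7d)$, and let $h=\gamma^2$. Put $\varphi(x)=(1-\gamma)F(x)-x$. By Banach's theorem $\varphi$ has a zero $x^*$. We have $\varphi(0)\ge0$, and $\varphi_i(x)\le-\gamma$ when $x_i=1$. Raising $x_i$ lowers $\varphi_i$ by at most $1$ and lowers no other coordinate of $\varphi$.

\begin{lemma}\label{lem.cell}
Let each axis be cut at multiples of $h$ into at most $4d+1$ intervals. In polynomial time one can find a cell of this grid and a distribution $\mu$ on its corners with $\|\Ex_\mu\varphi\|_1\le dh$.
\end{lemma}

\begin{proof}
Let $\alpha=h/(d(4d+1))$. We maintain a cell $\prod_i[l_i,r_i]$, a distribution $\mu$ on its corners, and numbers $\tau,a_1,\dots,a_d$ with
\begin{equation}\label{eq.inv}
\Ex_\mu\varphi_i\ge-\tau\qquad\text{and}\qquad\Pr\nolimits_\mu[x_i=l_i]\le a_i\qquad\text{for all }i.
\end{equation}
Start with the lowest cell, the point mass at $0$, $\tau=0$ and $a_i=1$.

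Let $\mu^i$ arise from $\mu$ by setting coordinate $i$ to $r_i$. For $\lambda\ge0$ with $\sum_i\lambda_i\le1$, let $\mu_\lambda=(1-\sum_i\lambda_i)\mu+\sum_i\lambda_i\mu^i$. In one step, maximize $\sum_i\lambda_i$ subject to $\Ex_{\mu_\lambda}\varphi_i\ge-\tau$ for all $i$. This is a feasible linear program. If the maximum is less than $1$, all $d$ constraints are tight, since slack in the $i$th would allow $\lambda_i$ to grow. We then return $\mu_\lambda$.

Otherwise some $\lambda_i\ge1/d$. Replace $\mu$ by $\mu_\lambda$ and multiply $a_i$ by $1-1/d$, which preserves \eqref{eq.inv}. If now $a_i\le\alpha$, replace $\mu$ by $\mu^i$, add $\alpha$ to $\tau$, move the cell to the next interval on axis $i$, and reset $a_i=1$. This also preserves \eqref{eq.inv}. There are at most $d(4d+1)$ moves, so $\tau\le h<\gamma$. The next interval always exists, since $r_i=1$ would give $\Ex_{\mu^i}\varphi_i\le-\gamma$.

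End the step by replacing $\mu$ with a vertex of the polytope of distributions on its support that satisfy \eqref{eq.inv}. This vertex has at most $2d+1$ support points. Its length is polynomial, independently of the previous weights. Between two resets, $a_i$ is reduced $O(d\log(1/\alpha))$ times, so the number of steps is polynomial.
\end{proof}

Divide each axis into \emph{atoms} of length $h$, each of initial weight $1$. In a round, cut each axis greedily into maximal intervals that are single atoms or carry at most a $1/(2d)$ fraction of its weight. Two consecutive intervals together exceed this fraction, so there are at most $4d+1$ of them. Apply Lemma \ref{lem.cell}, and let $\bar x$ be the mean of $\mu$. If $\|F(\bar x)-\bar x\|_1\le\epsilon$, stop. Otherwise double the weights in each side of the cell that is not a single atom. After $T$ rounds the weights on an axis have at most $2T+1$ constant pieces, so they can be handled implicitly.

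Fix an atom $A_i\ni x^*_i$ on each axis. Suppose that no $A_i$ lies in a side of the cell with more than one atom. Then each side either equals $A_i$ or lies weakly on one side of $x_i^*$. So there is $\sigma\in\{\pm1\}^d$ with $\sigma\cdot(x^*-x)\ge\|x^*-x\|_1-2dh$ for all $x$ in the cell. For these $x$,
\[
\sigma\cdot\varphi(x)=\sigma\cdot(x^*-x)+(1-\gamma)\,\sigma\cdot(F(x)-F(x^*))\ \ge\ \gamma\|x-x^*\|_1-2dh .
\]
Taking expectations gives $\|\bar x-x^*\|_1\le3dh/\gamma=3d\gamma$. Hence
\[
\|F(\bar x)-\bar x\|_1\le2\|\bar x-x^*\|_1+\|F(x^*)-x^*\|_1\le7d\gamma\le\epsilon,
\]
and the algorithm stops.

So every round that does not stop at least doubles the product of the weights of the $A_i$. The product of the total weights of the axes starts at $h^{-d}$ and grows by a factor of at most $(1+1/(2d))^d\le e^{1/2}$ per round. After $T$ such rounds, $2^T\le h^{-d}e^{T/2}$, and so $T=O(d\log(1/h))$. \qed

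\begin{thebibliography}{DGKMW17}

\bibitem[AMPP09]{AMPP09} G.~Aggarwal, S.~Muthukrishnan, D.~P\'al and M.~P\'al. General auction mechanism for search advertising. In \emph{WWW}, 2009.

\bibitem[arX26a]{L1} \emph{Computing fixed points of $\ell_1$-contractions in polynomial time}. Preprint, arXiv:2612.23939, 2026.

\bibitem[arX26b]{Lp} \emph{Polynomial-time fixed-point computation in every fixed $\ell_p$ norm}. Preprint, arXiv:2612.20066, 2026.

\bibitem[BB02]{BB02} M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27, 2002.

\bibitem[BKL26]{BKL26} E.~Baldwin, P.~Klemperer and E.~Lock. Solving the Arctic product-mix auction. arXiv:2609.36346, 2026.

\bibitem[Cla95]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[DGKMW17]{DGKMW17} J.~Dohrau, B.~G\"artner, M.~Kohler, J.~Matou\v{s}ek and E.~Welzl. ARRIVAL: a zero-player graph game in NP $\cap$ coNP. In \emph{A Journey Through Discrete Mathematics}, Springer, 2017.

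\bibitem[DM10]{DM10} B.~C. Dean and S.~Munshi. Faster algorithms for stable allocation problems. \emph{Algorithmica}, 58, 2010.

\bibitem[DPSV08]{DPSV08} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi and V.~V. Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55(5), 2008.

\bibitem[DS19]{DS19} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. \emph{ACM Transactions on Algorithms}, 15(1), 2019.

\bibitem[EK72]{EK72} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{Journal of the ACM}, 19, 1972.

\bibitem[FK26]{FK26} C.~Fan and J.~Kim. A polynomial-time algorithm for ARRIVAL. arXiv:2611.33785, 2026.

\bibitem[FT87]{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.

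\bibitem[FT07]{FT07} S.~Fujishige and A.~Tamura. A two-sided discrete-concave market with possibly bounded side payments: an approach by discrete convex analysis. \emph{Mathematics of Operations Research}, 32, 2007.

\bibitem[GLV26]{GLV26} J.~Garg, E.~Lock and V.~V. Vazirani. Efficiently restructuring sovereign debt via Arctic auctions with convex costs. arXiv:2606.09631, 2026.

\bibitem[GTV26]{GTV26} J.~Garg, S.~Taherijam and V.~V. Vazirani. A strongly polynomial algorithm for Arctic auctions. arXiv:2604.24756, 2026.

\bibitem[Has25]{Has25} S.~Haslebacher. ARRIVAL: recursive framework \& $\ell_1$-contraction. arXiv:2502.06477, 2025.

\bibitem[Kle18]{Kle18} P.~Klemperer. Product-mix auctions. Working paper, Nuffield College, Oxford, 2018.

\bibitem[LLL82]{LLL82} A.~K. Lenstra, H.~W. Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261, 1982.

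\bibitem[Meg79]{Meg79} N.~Megiddo. Combinatorial optimization with rational objective functions. \emph{Mathematics of Operations Research}, 4, 1979.

\bibitem[Orl10]{Orl10} J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In \emph{STOC}, 2010.

\bibitem[Rad92]{Rad92} T.~Radzik. Newton's method for fractional combinatorial optimization. In \emph{FOCS}, 1992.

\bibitem[Sch03]{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Shm09]{Shm09} V.~I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. \emph{Journal of Applied and Industrial Mathematics}, 3(4), 2009.

\bibitem[Vaz10]{Vaz10} V.~V. Vazirani. Spending constraint utilities with applications to the Adwords market. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem[Vaz25]{Vaz25} V.~V. Vazirani. Arctic auctions, linear Fisher markets, and rational convex programs. arXiv:2511.21637, 2025.

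\bibitem[V\'eg16]{Veg16} L.~A. V\'egh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem[Zad73]{Zad73} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming}, 5, 1973.

\end{thebibliography}

\end{document}
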